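# OUTLIER GENERATION ON ROUGH MANIFOLDS: A SHARP SMOOTHNESS THRESHOLD FOR EXPONENTIAL TILTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pretrained diffusion model can be steered toward outliers by multiplying its score by a factor that tends to $1-\lambda$. The aim is to reweight the data distribution, but the existing guarantee says only that samples reach the data manifold when $\lambda<1$. We ask how smooth the manifold must be for the output to have a density with respect to the data, and we find that the tilting parameter is itself the critical Hölder exponent. On a closed $k$-dimensional $C^{1,\alpha}$ manifold, the output has a density bounded above and below whenever $\lambda<\alpha$. For every $\lambda\in[\alpha,1)$, its worst-case Hausdorff dimension is exactly $k\alpha$. One explicit hypersurface attains this value throughout the range, and for $\lambda>\alpha$ almost all of its generated samples lie in a fixed set of data probability zero. The collapse also occurs without deliberate construction: on a curve with Brownian slope, the output dimension is $1$ for $\lambda<1/2$ and $1/2$ for $\lambda>1/2$.

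## 1 INTRODUCTION

Stress testing calls for scenarios that are rare but possible. Likelihood reweighting (Mukherjee et al., 2026) expresses this requirement by changing the probabilities of likelihood levels, so that events of probability zero keep probability zero. Anonymous (2027) chooses exponential weights and derives a sampler that multiplies the score by $1-\lambda e^{-B_t}$, where $B_t$ is the integrated noise schedule. Under projection and velocity assumptions on the denoiser, Theorem 4 of that paper bounds the distance to the data manifold by $O(\sigma^{1-\lambda})$ at noise level $\sigma$.

This distance is much larger than $\sigma$, and the difference affects where on the manifold a sample lands. A bump of width $\sigma$ on a $C^{1,\alpha}$ manifold can have height $\sigma^{1+\alpha}$. Seen from distance $\sigma^{1-\lambda}$, it changes the exponent of the Gaussian kernel by about

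$$\sigma^{1-\lambda}\cdot\sigma^{1+\alpha}/\sigma^{2}=\sigma^{\alpha-\lambda}.$$

This suggests that the sampler ignores fine bumps when $\lambda<\alpha$ and is drawn to their tips when $\lambda>\alpha$.

We prove that this transition occurs, and we determine its size. If $\nu_\lambda$ is the output law, then over data on closed $k$-dimensional $C^{1,\alpha}$ manifolds, in any positive codimension,

$$\min\,\dim\nu_\lambda=\begin{cases}k,&0<\lambda<\alpha,\\ k\alpha,&\alpha\le\lambda<1.\end{cases}\tag{1}$$

The guaranteed dimension jumps at the threshold and does not fall further as $\lambda$ grows. For example, the value $\lambda=0.12$ used by Anonymous (2027) can remove $88\%$ of the dimension of a continuously differentiable manifold, even with the exact score.

The main tool is an estimate showing that the final sample is an almost nearest point of the manifold to the earlier states of its own trajectory. This remains true when the nearest-point projection is multivalued arbitrarily close to the manifold.

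## 2 RELATED WORK

Convergence toward the data manifold is well studied. Pidstrigach (2022) proves support recovery for stochastic samplers, and Wan et al. (2025) prove convergence of unmodified ODE trajectories for supports of positive reach. Chandramoorthy & de Clercq (2025) study robustness of the support under infinitesimal perturbations. Alieva et al. (2026) allow a fixed relative score error, for stochastic samplers on $C^2$ manifolds. These results, like that of Anonymous (2027), do not say whether a sampler with a rescaled score has a density on the manifold. Theorem 1 below provides one and, to our knowledge, is new even for smooth manifolds. The transition (1) cannot occur under $C^2$ or positive-reach hypotheses.

It is also known that modifying a score need not generate the correspondingly modified density. Skreta et al. (2025) correct this discrepancy with Feynman–Kac weights. Chidambaram et al. (2024) show that strong guidance moves samples toward the edge of a class support. Li et al. (2025) temper the score in Langevin dynamics to approach the uniform measure on a manifold. The effect studied here is different: it needs no boundary, occurs for arbitrarily weak tilts, and makes the output singular. Its closest geometric precedent is the theorem of Sinai (1992b) that the Lagrangian regular points of Burgers' equation with Brownian initial velocity have dimension $1/2$.

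## 3 BACKGROUND

### 3.1 The Tilted Sampler

Let $\mu$ be a compactly supported distribution on $\mathbb R^n$. Let $p_t$ be the marginal densities of $d\mathbf x_t=-b(t)\mathbf x_t\,dt+\sqrt{2b(t)}\,d\mathbf w_t$ started from $\mu$, where $b>0$ is continuous (Song et al., 2021). Put $B_t=\int_0^t b$ and $m_t=e^{-B_t}$. For $\lambda\in(0,1)$, the sampler of Anonymous (2027) integrates

$$\dot{\mathbf x}_t=-b(t)\big[\mathbf x_t+(1-\lambda m_t)\nabla\log p_t(\mathbf x_t)\big],\qquad \mathbf x_T\sim\mathcal N(0,I),\tag{2}$$

from a finite time $T$ down to $0$.

We work in logarithmic time. Set $\varsigma_t=(m_t^{-2}-1)^{1/2}$, $\tau=\log(\varsigma_T/\varsigma_t)$ and $X_\tau=\mathbf x_t/(m_t\varsigma_T)$. We also dilate $\mu$ by $1/\varsigma_T$, which affects none of our conclusions. The noise level is then $\sigma=\sigma_\tau=e^{-\tau}$. Let $Q_\tau(x)$ be the mean of the posterior, the probability measure proportional to $e^{-|x-y|^2/2\sigma^2}\mu(dy)$. Tweedie's formula and $d\tau/dt=-b/(1-m_t^2)$ turn (2) into

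$$X_\tau'=(1-\lambda_\tau)\big(Q_\tau(X_\tau)-X_\tau\big),\qquad \lambda_\tau=\lambda(1+\varsigma_T^2\sigma^2)^{-1/2},\qquad\tau\ge0,\tag{3}$$

where $X_0$ is a centered isotropic Gaussian. Define

$$\Lambda_\tau=\int_0^\tau\lambda_s\,ds=\lambda\tau+O(1),\qquad h=h_\tau=\sigma e^{\Lambda_\tau}\asymp\sigma^{1-\lambda}.$$

Then $h'=-(1-\lambda_\tau)h$.

### 3.2 Density Evolution

The derivative $DQ_\tau$ is the posterior covariance divided by $\sigma^2$. It is bounded on bounded time intervals, so the flow of (3) consists of diffeomorphisms of $\mathbb R^n$. Write $v_\tau=\operatorname{tr}DQ_\tau(X_\tau)\ge0$. By Liouville's formula, the density $q_\tau$ of $X_\tau$ satisfies

$$q_\tau(X_\tau)=q_0(X_0)\,h_\tau^{k-n}\exp\int_0^\tau(1-\lambda_s)(k-v_s)\,ds\tag{4}$$

for any number $k$. In particular, $q_\tau\le Ch_\tau^{-n}$.

Throughout, $c$ and $C$ denote positive deterministic constants that may depend on $\mu,\lambda,b,T$.

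## 4 EXPONENTIAL TILTING ON HÖLDER MANIFOLDS

### 4.1 Problem Formulation

**Assumption 1.** *For some $\alpha\in(0,1)$ and $1\le k<n$, the set $\mathcal M\subset\mathbb R^n$ is a compact embedded $k$-dimensional $C^{1,\alpha}$ manifold without boundary. The distribution $\mu$ has a positive Hölder continuous density $p$ with respect to volume on $\mathcal M$.*

We read $p$ as the likelihood. Every likelihood-reweighted measure is then absolutely continuous with respect to $\mu$, and the exponentially tilted target has density proportional to $p^{1-\lambda}$. We measure the failure of absolute continuity by dimension.

**Definition 1 (Dimension of a measure).** *For a probability measure $\nu$, let $\dim\nu=\inf\{\dim_H A: A\text{ Borel},\ \nu(A)>0\}$, where $\dim_H$ is Hausdorff dimension.*

Along a trajectory, put

$$d_\tau=\operatorname{dist}(X_\tau,\mathcal M),\qquad \omega_\tau=d_\tau\,\sigma_\tau^{\alpha-1}.$$

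The quantity $\omega_\tau$ is the change of exponent described in the introduction.

**Proposition 1 (The output is an almost nearest point).** *Under Assumption 1, the following hold almost surely.*

1. *$X_\tau$ converges to a point $Y\in\mathcal M$, and $d_\tau/h_\tau$ converges to a limit $W\in(0,\infty)$.*
2. *The length $\ell_\tau$ of the path after time $\tau$ satisfies*
$$\ell_\tau^2\le d_\tau^2+2\sigma^2\mathcal E_\tau,\qquad \mathcal E_\tau=V_\tau+C\log(2+\omega_\tau).\tag{5}$$
*Here $V_\tau\ge0$, and $V_S+\int_0^SV_\tau\,d\tau\le C_1S$ for all large $S$, with $C_1$ deterministic.*

*Moreover, $\mathbb P(W>R)>0$ for every $R$.*

Appendix A.2 gives the proof, which needs no assumption on the denoiser. We write $\nu_\lambda$ for the law of $Y$, and $\xi_\tau=X_\tau-Y$. Since $|\xi_\tau|\le\ell_\tau$ and $d_\tau\le|X_\tau-y|$ for $y\in\mathcal M$, expanding the square in (5) gives

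$$\langle\xi_\tau,y-Y\rangle\le\tfrac12|y-Y|^2+\sigma^2\mathcal E_\tau\qquad\text{for all }y\in\mathcal M.\tag{6}$$

### 4.2 Tilting Below the Threshold

**Theorem 1 (Equivalence with the data).** *Under Assumption 1, if $\lambda<\alpha$, then $c\,\mu\le\nu_\lambda\le C\mu$.*

The proof, in Appendix A.3, compares $q_\tau$ with the data blurred at scale $h_\tau$.

**Remark 1.** The output need not equal the tilted target, but the importance weights between them are bounded above and below. A $C^{1,1}$ manifold is $C^{1,\alpha}$ for every $\alpha<1$, so for such manifolds this holds for all $\lambda<1$.

## 5 DIMENSION COLLAPSE IN DIFFUSION SAMPLING

### 5.1 Where the Samples Land

Inequality (6) constrains the shape of $\mathcal M$ near the output at every scale.

**Theorem 2 (Supporting paraboloid).** *Under Assumption 1, for each $\lambda\in(0,1)$ there are almost surely a unit normal $N$ to $\mathcal M$ at $Y$ and a finite random $K$ such that*

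$$\langle N,y-Y\rangle\le K|y-Y|^{1+\lambda}\log\frac1{|y-Y|}$$

*for all $y\ne Y$ in $\mathcal M$ close to $Y$. Also, $\big|\xi_\tau-|\xi_\tau|N\big|\le K\sigma\sqrt\tau$ for all large $\tau$.*

The proof is in Appendix A.4. Up to a logarithm, the sampler selects points where $\mathcal M$ is $C^{1,\lambda}$ from one side. Every point qualifies when $\lambda<\alpha$, while few may qualify when $\lambda>\alpha$.

### 5.2 The Sharp Dimension

We first bound how much dimension can be lost, and then show that the bound is attained.

**Theorem 3 (Dimension floor).** *Under Assumption 1, if $\alpha\le\lambda<1$, then $\dim\nu_\lambda\ge k\alpha$.*

**Theorem 4 (Attainment).** *For every $\alpha\in(0,1)$ and $1\le k<n$, there are a $k$-dimensional $C^{1,\alpha}$ torus $\mathcal M\subset\mathbb R^n$ and a Borel set $Z\subset\mathcal M$ with $\dim_HZ=k\alpha$ such that, for every positive Hölder density on $\mathcal M$:*

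1. *$\nu_\lambda(Z)=1$ for every $\lambda\in(\alpha,1)$;*
2. *$\dim\nu_\lambda=k\alpha$ for every $\lambda\in[\alpha,1)$.*

The proofs are in Appendices A.5 and A.6. Theorems 1, 3 and 4 together give (1), and they answer our question.

**Corollary 1.** *The output is absolutely continuous with respect to the data for all data satisfying Assumption 1 if and only if $\lambda<\alpha$. For $\lambda>\alpha$, the output can be at total variation distance one from every likelihood-reweighted measure.*

## 6 A RANDOM EXAMPLE

The torus in Theorem 4 is built from Cantor sets. A standard random curve shows the same behaviour. Let $f$ be a $1$-periodic function whose derivative on $[0,1]$ is a Brownian bridge minus its mean. Let $\mu$ be normalized arclength on the closed curve

$$\Gamma(u)=e^{f(u)}(\cos2\pi u,\sin2\pi u).$$

**Theorem 5 (Brownian slope).** *For almost every such curve, $c\,\mu\le\nu_\lambda\le C\mu$ for each $\lambda<1/2$. For each $\lambda\in(1/2,1)$, $\dim\nu_\lambda=1/2$, and $\nu_\lambda$ is carried by a set of dimension $1/2$.*

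The proof, in Appendix A.7, combines Theorem 2 with the persistence method of Sinai (1992a;b).

## 7 CONCLUSION

Reaching the data manifold does not ensure that a tilted sampler reweights the data. On $C^{1,\alpha}$ manifolds, the output is comparable to the data for $\lambda<\alpha$, and its worst-case dimension is $k\alpha$ from $\lambda=\alpha$ onward. These results concern exact scores integrated to zero noise, and the constants are not tracked in the ambient dimension. How much of the collapse survives early stopping, discretization and learned scores remains open.

## A PROOFS

### A.1 Posterior Estimates

Let $P_y$ be the orthogonal projection onto $T_y\mathcal M$, and let $\theta\in(0,\alpha]$ be a Hölder exponent of $p$. Compactness and local graph coordinates give two standard facts.

- **(G1)** $\mu(B(x,r))\le Cr^k$ for all $x$ and $r$, and $\mu(B(y,r))\ge cr^k$ for $y\in\mathcal M$ and $r\le1$.
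- **(G2)** $|(I-P_y)(y'-y)|\le C|y'-y|^{1+\alpha}$ and $\|P_y-P_{y'}\|\le C|y'-y|^\alpha$ for all $y,y'\in\mathcal M$.

By (G1), $\int e^{-|x-y|^2/8\sigma^2}\mu(dy)\le C_0\sigma^k$ for all $x$ and $\sigma$. For $x\in\mathbb R^n$ and $\sigma\le1$, define

$$\Psi=-\log\frac{\int e^{-|x-y|^2/2\sigma^2}\mu(dy)}{C_0\sigma^k},\qquad g=\frac{|x-Q|^2}{\sigma^2},\qquad z=\frac{\operatorname{dist}(x,\mathcal M)}{\sigma},$$

where $Q=Q_\tau(x)$. As before, $v=\operatorname{tr}DQ_\tau(x)$ and $\omega=z\sigma^\alpha$. Part (a) below is a variant of the gradient estimate of Hamilton (1993).

**Lemma 1.**

(a) $g\le2\Psi$.

(b) $z^2/4\le\Psi\le z^2/2+C\log(2+\omega)$.

(c) *If $\omega\le1$, then $|v-k|\le C(\omega+\sigma^\theta)$. For all $x$, $(k-v)_+\le C\min(1,\omega+\sigma^\theta)$.*

**Proof.** (a) The function $\langle x-Q,y-Q\rangle$ of $y$ has posterior mean zero. By Jensen's inequality, the posterior mean of $e^{-\langle x-Q,y-Q\rangle/\sigma^2}$ is at least $1$. Expanding $|x-y|^2$ around $Q$ shows that this mean equals

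$$\frac{e^{\Psi-g/2}}{C_0\sigma^k}\int e^{-|y-Q|^2/2\sigma^2}\mu(dy)\le e^{\Psi-g/2}.$$

(b) The lower bound follows from $|x-y|^2/2\sigma^2\ge z^2/4+|x-y|^2/4\sigma^2$ on $\mathcal M$.

For the upper bound, let $y_*$ be any nearest point to $x$ and put $\zeta=(y-y_*)/\sigma$. The vector $x-y_*$ is normal at $y_*$. Hence (G2) gives, for all $y\in\mathcal M$,

$$\frac{|x-y|^2}{2\sigma^2}=\frac{z^2}2+\frac{|\zeta|^2}2+O\big(\omega|\zeta|^{1+\alpha}\big).\tag{7}$$

On the set $|\zeta|\le1/(1+\omega)$ this is at most $z^2/2+C$. That set has mass at least $c\sigma^k(1+\omega)^{-k}$, which gives the bound.

(c) Suppose $\omega\le1$. By (7) and $\alpha<1$, the weight $e^{z^2/2-|x-y|^2/2\sigma^2}$ differs from $e^{-|\zeta|^2/2}$ by at most $C\omega e^{-|\zeta|^2/4}$. Replacing one by the other changes the moments of $\zeta$ of orders $0,1,2$, taken against $\sigma^{-k}\mu$, by $O(\omega)$.

Use a graph chart of fixed size at $y_*$, with coordinate $u=P_{y_*}\zeta$. In this chart,

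$$|\zeta|\ge|u|,\qquad\zeta=u+O(\sigma^\alpha|u|^{1+\alpha}),\qquad\sigma^{-k}d\mu=\big(p(y_*)+O(|\sigma u|^\theta)\big)du.$$

The complement of the chart contributes $O(e^{-c/\sigma^2})$. The moments are therefore those of $p(y_*)e^{-|u|^2/2}du$ on $T_{y_*}\mathcal M$, up to $O(\omega+\sigma^\theta)$. The zeroth moment is at least $c$, by (7) and (G1). Since $v$ is the total posterior variance of $\zeta$, the first claim follows. The second follows from the first and $v\ge0$. ∎

### A.2 The Output Is an Almost Nearest Point

We prove Proposition 1. A time subscript denotes evaluation along a trajectory. Put $w_\tau=d_\tau/h_\tau=z_\tau e^{-\Lambda_\tau}$.

**Step 1: a backward bound.** Lemma 1 and $\omega\le z$ give $\sqrt g\le z+C$. The distance $d_\tau$ is locally Lipschitz in $\tau$, and almost everywhere

$$d'\ge-|X'|\ge-(1-\lambda_\tau)(d+C\sigma).$$

Thus $w'\ge-Ce^{-\Lambda_\tau}$. Along every trajectory, $w_\tau$ therefore has a limit $W\in[0,\infty]$ with $W\ge d_0-C$. This proves $\mathbb P(W>R)>0$. Integration also gives, for $s\le\tau$,

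$$z_s\le w_\tau e^{\lambda s}+C,\qquad\omega_s\le w_\tau e^{(\lambda-\alpha)s}+Ce^{-\alpha s}.\tag{8}$$

**Step 2: a forward bound.** We use $\Psi$ as a Lyapunov function; Alieva et al. (2026) use a related one for stochastic samplers. Direct differentiation gives $\partial_\tau\Psi=g+v-k$ and $\nabla\Psi=(x-Q)/\sigma^2$. Along (3), Lemma 1(a) then yields

$$\Psi'=\lambda_\tau g+v-k\le2\lambda_\tau\Psi+v.$$

By Grönwall's inequality, for $s\ge\tau$,

$$\Psi_s\le e^{2(\Lambda_s-\Lambda_\tau)}\Big(\Psi_\tau+\int_\tau^se^{-2(\Lambda_u-\Lambda_\tau)}v_u\,du\Big).\tag{9}$$

Starting from time $0$ and using Lemma 1(b), every trajectory satisfies

$$w_\tau^2\le C(1+|X_0|^2)+4\int_0^\tau e^{-2\Lambda_s}v_s\,ds.\tag{10}$$

**Step 3: volume controls the variance.** Any ball $D\supset\mathcal M$ is forward invariant, because $Q_\tau$ takes values in $D$. The flow is injective, so the points of $D$ whose Jacobian determinant at time $j$ exceeds $e^j$ have volume at most $e^{-j}|D|$. This determinant is $\exp\int_0^j(1-\lambda_s)(v_s-n)\,ds$.

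Apply the Borel–Cantelli lemma over integers $j$ and let $D$ grow. Almost surely, $\int_0^Sv_s\,ds\le(n+2)S/(1-\lambda)$ for all large $S$. Define

$$V_\tau=\int_\tau^\infty e^{-2(\Lambda_s-\Lambda_\tau)}v_s\,ds.$$

By Fubini's theorem, for large $S$,

$$V_S+\int_0^SV_\tau\,d\tau\le C\int_0^\infty e^{-2\lambda(s-S)_+}v_s\,ds=2\lambda C\int_S^\infty e^{-2\lambda(u-S)}\int_0^uv_s\,ds\,du\le C_1S.$$

In particular $V_0<\infty$. By (10), $W<\infty$, and so $d_\tau\to0$.

**Step 4: the remaining length.** By Lemma 1(a) and (9), for $s\ge\tau$,

$$|X_s'|=(1-\lambda_s)\sigma_s\sqrt{g_s}\le-h_s'\,e^{-\Lambda_\tau}\sqrt{2(\Psi_\tau+V_\tau)}.$$

Integrating gives $\ell_\tau^2\le2\sigma_\tau^2(\Psi_\tau+V_\tau)$. The path thus converges to a point of $\mathcal M$, and Lemma 1(b) gives (5).

**Step 5: positivity of $W$.** On the event $\{W=0\}$, letting $\tau\to\infty$ in (8) gives $z_s\le C$ and $\omega_s\le Ce^{-\alpha s}$ for all $s$. Lemma 1(c) and (4) then give $q_\tau(X_\tau)\le Ch^{k-n}$. Also $X_\tau$ lies in the $C\sigma$-neighbourhood of $\mathcal M$, which has volume at most $C\sigma^{n-k}$. Hence $\mathbb P(W=0)\le C(\sigma/h)^{n-k}$, which tends to $0$. ∎

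### A.3 Equivalence Below the Threshold

We prove Theorem 1. Fix $\tau$ and $x\in\mathbb R^n$. Consider the trajectory with $X_\tau=x$, and write $w=\operatorname{dist}(x,\mathcal M)/h$.

Since $\lambda<\alpha$, (8) and Lemma 1(c) give

$$\int_0^\tau(k-v_s)_+\,ds\le C\log(2+w).$$

From (10),

$$w^2\le C\Big(1+|X_0|^2+\int_0^\tau(v_s-k)_+\,ds\Big).$$

Insert both bounds in (4) and use $q_0(X_0)\le Ce^{-c|X_0|^2}$. After decreasing $c$ to absorb the power of $2+w$, we get $q_\tau(x)\le Ch^{k-n}e^{-cw^2}$.

Now suppose $w\le1$. Then (8) gives $|X_0|\le C$ and $\omega_s\le Ce^{-(\alpha-\lambda)s}$. Thus $\omega_s\le1$ after a deterministic time $s_0$. Before $s_0$ we have $v_s\le e^{2s_0}\operatorname{diam}(\mathcal M)^2$. By Lemma 1(c), $\int_0^\tau|v_s-k|\,ds\le C$, and (4) gives $q_\tau(x)\ge ch^{k-n}$.

By (G1), these two bounds imply

$$c\,\mu*\operatorname{Unif}(B(0,h))\le q_\tau\le C\,\mu*\mathcal N(0,Ch^2I),$$

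with constants independent of $\tau$. Test against nonnegative bounded continuous functions and let $\tau\to\infty$. ∎

### A.4 The Supporting Paraboloid

We prove Theorem 2. Let $K$ denote a finite random constant, and take $\tau$ large. Proposition 1 gives $\mathcal E_\tau\le K\tau$. Since $d_\tau\le|\xi_\tau|\le\ell_\tau$, (5) gives

$$|\xi_\tau|\sim Wh_\tau,\qquad\ell_\tau^2-|\xi_\tau|^2\le K\sigma^2\tau.$$

For $s\ge\tau$ we have $|X_s-X_\tau|+|X_s-Y|\le\ell_\tau$. The remaining path therefore lies in an ellipsoid with foci $X_\tau$ and $Y$, whose minor semiaxes equal $\frac12(\ell_\tau^2-|\xi_\tau|^2)^{1/2}\le K\sigma\sqrt\tau$.

For $s\in[\tau,\tau+1]$, the sine of the angle between $\xi_s$ and $\xi_\tau$ is thus at most $K\sigma^\lambda\sqrt\tau$. By continuity in $s$, the angle itself obeys such a bound. Summing over unit time intervals produces a unit vector $N$ with

$$\big|\xi_\tau/|\xi_\tau|-N\big|\le K\sigma^\lambda\sqrt\tau.$$

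Multiplying by $|\xi_\tau|$ gives the second assertion.

For the first, apply (6) at the time when $\sigma=|y-Y|$. Divide by $|\xi_\tau|$ and replace $\xi_\tau/|\xi_\tau|$ by $N$. This gives $\langle N,y-Y\rangle\le K\sigma^{1+\lambda}\tau$. Letting $y\to Y$ along opposite tangent directions shows that $N$ is normal. ∎

### A.5 The Dimension Floor

We prove Theorem 3. For an integer $j$, let $\Omega_j$ be the event that $|\xi_\tau|\le jh$ and $|P_Y\xi_\tau|\le j\sigma\sqrt\tau$ for all $\tau\ge j$. By Appendix A.4, these events exhaust the probability space up to a null set.

Fix $y\in\mathcal M$ and $\tau\ge j$. Since $\lambda\ge\alpha$, we have $\sigma\le C\sigma^\alpha h$. If $\Omega_j$ holds and $|Y-y|\le\sigma$, then (G2) gives

$$|X_\tau-y|\le C_jh,\qquad|P_y(X_\tau-y)|\le C_j\sqrt\tau\,\sigma^\alpha h.$$

These inequalities confine $X_\tau$ to a deterministic set of volume at most $C_j\tau^{k/2}\sigma^{k\alpha}h^n$. As $q_\tau\le Ch^{-n}$,

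$$\mathbb P\big(\Omega_j,\ |Y-y|\le\sigma\big)\le C_j\,\sigma^{k\alpha}\big(\log(1/\sigma)\big)^{k/2}.$$

Summing over covers shows that $\mathbb P(\Omega_j,\ Y\in A)=0$ whenever $\dim_HA<k\alpha$. Let $j\to\infty$. ∎

### A.6 An Extremal Manifold

We construct a function that bends in both directions at many scales around every point outside a small set. Inequality (6) then forces the output into that set.

**Construction.** Let $\varrho=2^{-1/\alpha}<1/2$. Build a Cantor set $E\subset[0,1]$ by repeatedly keeping the two end subintervals of relative length $\varrho$. Each generation-$j$ *block* has length $\varrho^j$ and natural measure $\mathfrak m$ equal to $2^{-j}=\varrho^{j\alpha}$. Let $\varepsilon$ take the values $+1,-1,-1,+1$ on the four generation-2 blocks, and put

$$G(u)=\int(u-u')_+\,\varepsilon(u')\,\mathfrak m(du').$$

This function is $C^{1,\alpha}$, vanishes outside $(0,1)$, is symmetric about $1/2$, and is affine on each gap of $E$. Moreover $G'\ge0$ on $[0,1/2]$, and $G'(u)\ge u^\alpha/2$ on $[0,\varrho^2]$. Writing $\bar u=\min(u,1-u)$, we get $G(u)\ge c\bar u^{1+\alpha}$ on $[0,1]$.

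For a gap $O$ removed from a generation-$j$ block, let $J_O$ be the generation-$(j+2)$ block adjacent to $O$ on its left. The sign $\varepsilon$ is constant on $J_O$. Divide each gap into $L$ equal open intervals, called *first-level cells*, and let $\mathcal C$ be their collection. Give each cell $I\subset O$ the sign $\varepsilon_I$ of $J_O$.

For an open interval $I$, let $A_I$ be the increasing affine map taking $I$ onto $(0,1)$. Define $\psi$ by

$$\psi=G+\sum_{I\in\mathcal C}\varepsilon_I|I|^{1+\alpha}\,\psi\circ A_I.\tag{11}$$

Consider $C^1$ functions vanishing outside $(0,1)$, with norm $\|\psi'\|_\infty$. On this space the sum in (11) is an operator of norm at most $L^{-\alpha}$. For large $L$ there is thus a unique solution, and $\|\psi'\|_\infty\le1$. Consequently $|\psi'-G'|\le|I|^\alpha$ on each $I\in\mathcal C$, and $\psi'=G'$ elsewhere.

A first-level cell containing $u$ has length at most $\bar u/(\varrho L)$. We may therefore fix $L$ so large that $L^{-\alpha}\le\varrho^3/32$ and

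$$\psi(u)\ge c\bar u^{1+\alpha},\qquad|\psi'(u)|\le C\bar u^\alpha.\tag{12}$$

To see that $\psi\in C^{1,\alpha}$, first take $u,u'$ not in a common first-level cell. By (12), the derivative of the sum in (11) is at most $C|u-u'|^\alpha$ in absolute value at both points. If instead $u,u'\in I\in\mathcal C$, the Hölder quotient of $\psi'$ at $(u,u')$ equals the one at $(A_Iu,A_Iu')$. Finitely many such expansions lead to the first case.

A word $\mathbf i=(I_1,\dots,I_j)$ in $\mathcal C$ defines the *cell* $I_{\mathbf i}=A_{I_1}^{-1}\circ\cdots\circ A_{I_j}^{-1}((0,1))$. On the closure of any cell $I$, the function $\psi$ is an affine function plus $\pm|I|^{1+\alpha}\psi\circ A_I$. Call a cell $I$ of level at least one *$\delta$-central at $u$* if $A_Iu\in[\delta,1-\delta]$.

**Lemma 2 (Bending in both directions).** *Let $I$ be $\delta$-central at $u$. For each choice of sign there is a two-valued random variable $\tilde u\in[0,1]$ with mean $u$ such that $|\tilde u-u|\le C|I|$ and*

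$$\pm\big(\mathbb E\psi(\tilde u)-\psi(u)\big)\ge c_\delta|I|^{1+\alpha}.$$

**Proof.** By rescaling, assume that $I$ is a first-level cell. Assume also $\varepsilon_I=+1$; the other case reverses the inequalities. If $\tilde u$ takes the endpoints of $I$ as values, the difference is $-|I|^{1+\alpha}\psi(A_Iu)$. With (12), this gives the negative sign.

For the positive sign, let $I$ lie in the gap $O=(l,u_+)$ of a generation-$j$ block, and write $J_O=[u_-,l]$. The derivative $G'$ is nondecreasing on $J_O$ and constant on $O$. On the left child of $J_O$, which has length $\varrho^{j+3}$, it is at most $G'(l)-2^{-j-3}$. Hence the mean of $G'$ on $[u,u_+]$ exceeds its mean on $[u_-,u]$ by at least $2^{-j}\varrho^3/8$.

On $[u_-,u_+]$ we have $|\psi'-G'|\le2^{-j}L^{-\alpha}$. The corresponding difference $\Delta$ of means of $\psi'$ is thus at least $2^{-j}\varrho^3/16\ge c|I|^\alpha$. For $\tilde u\in\{u_-,u_+\}$,

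$$\mathbb E\psi(\tilde u)-\psi(u)=\frac{(u-u_-)(u_+-u)}{u_+-u_-}\,\Delta\ge\tfrac12\delta|I|\,\Delta.\qquad∎$$

Let $\#_\delta(u,S)$ count the cells of length at least $e^{-S}$ that are $\delta$-central at $u$. The next covering argument is in the spirit of Good (1941).

**Lemma 3 (Points with few central cells).** *For every $\beta>\alpha$ there are $\delta,\kappa>0$ such that each set*

$$F_{\beta,j}=\{u\in[0,1]:\#_\delta(u,S)\le\kappa S\text{ for all }S\ge j\}$$

*has upper box dimension at most $\beta$.*

**Proof.** Fix $\gamma\in(\alpha,\beta)$. Since $\sum_{I\in\mathcal C}|I|^\gamma<\infty$, there is a finite $\mathcal C_0\subset\mathcal C$ whose complement contributes at most $1/4$ to this sum. Choose $\delta$ so that all cells of $\mathcal C_0$ lie in $[\delta,1-\delta]$. Choose $\vartheta\in(0,1)$ with $\vartheta\sum_{I\in\mathcal C_0}|I|^\gamma\le1/4$. If $a(\mathbf i)$ counts the letters of $\mathbf i$ in $\mathcal C_0$, then

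$$\sum_{\mathbf i}\vartheta^{a(\mathbf i)}|I_{\mathbf i}|^\gamma\le2.$$

The sum includes the empty word, whose interval we take to be $[0,1]$. Set $\kappa=(\beta-\gamma)/\log(1/\vartheta)$.

Let $u\in F_{\beta,j}$ and $r=e^{-S}$ with $S\ge j$. Take the longest word with $u\in I_{\mathbf i}$ and $|I_{\mathbf i}|\ge r$. Every letter in $\mathcal C_0$ beyond the first position makes the preceding cell $\delta$-central at $u$. Hence $a(\mathbf i)\le\kappa S+1$.

By maximality, $u$ is within $r$ of the copy in $I_{\mathbf i}$ of the set $[0,1]\setminus\bigcup\mathcal C$. This set consists of $E$ and $L-1$ points in each gap. The $r$-neighbourhood of the copy is therefore covered by $C(|I_{\mathbf i}|/r)^\alpha\le C(|I_{\mathbf i}|/r)^\gamma$ intervals of length $r$. Summing over the possible words, at most $Cr^{-\gamma}\vartheta^{-\kappa S-1}\le Cr^{-\beta}$ intervals cover $F_{\beta,j}$. ∎

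**Proof of Theorem 4.** It suffices to treat $n=k+1$. Indeed, for data in $\mathbb R^{k+1}\times\{0\}$, the first $k+1$ coordinates of (2) form the same sampler in $\mathbb R^{k+1}$.

Take a smooth embedding $\iota:\mathbb R^k/\mathbb Z^k\to\mathbb R^{k+1}$ with unit normal $\mathbf n$. Extend $\psi$ periodically and set

$$\Gamma(u)=\iota(u)+\eta\sum_{i=1}^k\psi(u_i)\,\mathbf n(u).$$

For small $\eta>0$ this is a $C^{1,\alpha}$ embedding with $|P_{\Gamma(u)}\mathbf n(u)|\le1/2$. Let $\mathcal M$ be its image, and write $Y=\Gamma(U)$. The normal space of $\mathcal M$ is a line, so Theorem 2 gives $|\langle\xi_\tau,\mathbf n(U)\rangle|\ge|\xi_\tau|/2$ for large $\tau$.

Fix $\beta>\alpha$, take $\delta,\kappa$ from Lemma 3, and fix a coordinate $i$. Suppose that a cell $I$ is $\delta$-central at $U_i$ and that $\sigma_\tau\in[|I|,2|I|]$. Replace $U_i$ by the variable $\tilde u$ of Lemma 2, and call the resulting point $\tilde y\in\mathcal M$. Since $\iota$ and $\mathbf n$ are smooth and $\psi$ is Lipschitz, averaging over $\tilde u$ gives

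$$\mathbb E\tilde y-Y=\eta\big(\mathbb E\psi(\tilde u)-\psi(U_i)\big)\mathbf n(U)+O(\sigma^2).$$

Choose the sign in Lemma 2 to match that of $\langle\xi_\tau,\mathbf n(U)\rangle$, and average (6) over $\tilde y$. This yields

$$|\xi_\tau|\big(c_\delta\sigma^{1+\alpha}-C\sigma^2\big)\le\sigma^2(C+\mathcal E_\tau).$$

As $|\xi_\tau|\ge d_\tau$ and $\alpha<1$, all sufficiently large such $\tau$ satisfy

$$V_\tau\ge c_\delta'\,\omega_\tau-C\log(2+\omega_\tau),\tag{13}$$

with deterministic constants. Choose $R$ so that the right side exceeds $2C_1/(\kappa\log2)$ whenever $\omega_\tau\ge R$.

Each central cell supplies a time interval of length $\log2$. These intervals are disjoint, because nested cells shrink by a factor greater than $2$. For cells of length at least $e^{-S}$, they lie in $[0,S]$. On the event $\liminf\omega_\tau>R$, (13) and $\int_0^SV_\tau\,d\tau\le C_1S$ therefore give

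$$\#_\delta(U_i,S)\le\kappa S/2+O(1).$$

This holds for every coordinate. On that event, almost surely,

$$Y\in Z_\beta:=\bigcup_j\Gamma\big((\overline{F_{\beta,j}})^k\big).$$

By Lemma 3, $\dim_HZ_\beta\le k\beta$.

Finally, $\omega_\tau\ge c\,w_\tau e^{(\lambda-\alpha)\tau}$.

- If $\lambda>\alpha$, then $\omega_\tau\to\infty$ almost surely, since $W>0$. Thus $\nu_\lambda(Z)=1$ for $Z=\bigcap_{m\ge1}Z_{\alpha+1/m}$, and $\dim_HZ\le k\alpha$.
- If $\lambda=\alpha$, then $\liminf\omega_\tau\ge cW$, which exceeds $R$ with positive probability. Thus $\nu_\alpha(Z_\beta)>0$ for every $\beta>\alpha$, and $\dim\nu_\alpha\le k\alpha$.

Theorem 3 supplies the matching lower bounds. ∎

### A.7 The Curve with Brownian Slope

We prove Theorem 5. The curve is almost surely $C^{1,\alpha}$ for every $\alpha<1/2$. Theorem 1 handles $\lambda<1/2$, and Theorem 3 gives $\dim\nu_\lambda\ge1/2$ for $\lambda>1/2$. It remains to find a set of full output measure and dimension at most $1/2$.

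On $[0,1]$, the function $f$ differs by a quadratic polynomial from $F(u)=\int_0^u\mathbf w_s\,ds$, where $\mathbf w$ is a scalar Brownian motion. Put $R_u(t)=F(u+t)-F(u)-tF'(u)$. For $u\in(0,1)$,

$$\Gamma(u+t)=\Gamma(u)+t\Gamma'(u)+R_u(t)\Gamma(u)+O(t^2),$$

and the vector $\Gamma(u)$ is not tangent to the curve. Fix a rational $\gamma\in(1/2,\lambda)$. By Theorem 2, the output $\Gamma(U)$ almost surely has $U=0$ or satisfies, for one choice of sign, $\pm R_U(t)\le|t|^{1+\gamma}$ for all small $t$.

By symmetry and countable unions, it suffices to show that for each $a>0$ the set

$$H=\{u\in[2a,1-2a]:R_u(t)\le|t|^{1+\gamma}\text{ for }|t|\le2a\}$$

almost surely has dimension at most $1/2$. We use the following bound of Sinai (1992a):

$$\mathbb P\Big(\int_0^t\mathbf w_s\,ds\le1\text{ for all }t\le S\Big)\le CS^{-1/4},\qquad S\ge1.\tag{14}$$

Fix a small $\epsilon>0$ and take a grid of mesh $r^{1+\epsilon}$ in $[2a,1-2a]$. Almost surely, for small $r$, the oscillation of $\mathbf w$ over any interval of that length is at most $r^{1/2}$. A grid point $u_0$ within one mesh length of $H$ then satisfies

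$$R_{u_0}(t)\le2|t|^{1+\gamma}+r^{1/2}|t|+3r^{3/2},\qquad|t|\le a.\tag{15}$$

For fixed $u_0$, the processes $R_{u_0}(t)$ and $R_{u_0}(-t)$, $t\ge0$, are independent integrated Brownian motions. For $t\ge0$, the right side of (15) is at most $4r^{3/2}+\int_0^t\phi$, where

$$\phi(s)=4s^\gamma+r^{-1/2}\min(s,r).$$

Since $\gamma>1/2$, we have $\int_0^1|\phi'|^2\le C$ uniformly in $r$. As in Aurzada & Dereich (2013), remove $\phi$ by the Cameron–Martin formula and Hölder's inequality. Brownian scaling and (14) then bound the probability of each half of (15) by $C_\epsilon r^{1/4-\epsilon}$.

The expected number of grid points satisfying (15) is thus at most $C_\epsilon r^{-1/2-3\epsilon}$. By Markov's inequality and the Borel–Cantelli lemma along dyadic $r$, their number is eventually at most $r^{-1/2-4\epsilon}$. Hence $\dim_HH\le1/2+4\epsilon$ almost surely. Letting $\epsilon\to0$ completes the proof. ∎
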